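# Optimal Regret Transfer for Decoupled Multi-Expert Learning-to-Defer

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning-to-defer (L2D) system chooses, for each input, among $K$ class predictions and $J$ experts. Montreuil et al. (2026) train a softmax classifier and independent expert heads of total weight $\lambda$. They bound the L2D excess risk by $\max\{\sqrt2,\sqrt{2J/\lambda}\}\sqrt\Delta$, where $\Delta$ is the surrogate excess risk. We determine the best bound that decoupling allows. We construct a smooth convex decoupled surrogate, with no larger loss at zero scores, that satisfies both their bound and the linear bound $4(J+1)^2\Delta/\lambda$. It still recovers the class posterior and the expert utilities. We then prove a lower bound for every surrogate whose expert side is a sum of convex scalar heads, with arbitrary targets, any number of heads, and any router. For $J\ge2$ and $\lambda\le J$, the optimal transfer is

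$$\Theta\big(\min\{1,\ \sqrt{J\Delta/\lambda},\ J^2\Delta/\lambda\}\big),$$

uniformly in all parameters. Any rate faster than the square root requires at least $\binom J2$ heads.

## 1 Introduction

In learning-to-defer, a classifier may pass an input to an expert (Madras et al., 2018; Mozannar and Sontag, 2020). The optimal action has the largest probability of being correct. This probability is the posterior $\eta_k(x)$ for class $k$ and the utility $\alpha_j(x)$ for expert $j$.

Montreuil et al. (2026) show that a normalizer shared between classes and experts can amplify gradients, suppress correct experts, and pass expert errors into the class update. They therefore give each expert its own sigmoid head. Their main theorem states that the resulting plug-in policy satisfies

$$\Delta_\perp\le\max\Big\{\sqrt2,\sqrt{2J/\lambda}\Big\}\sqrt{\Delta_{\rm dec}},\tag{1}$$

where $\Delta_\perp$ and $\Delta_{\rm dec}$ are the L2D and surrogate excess risks. The coefficient is independent of $J$ when $\lambda$ is proportional to $J$, but the loss itself then grows with $J$. At a fixed loss scale, (1) has two costs: a square root and a factor $\sqrt J$.

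We determine how much of each cost is forced by decoupling. The square root can be removed once the L2D excess risk is below order $1/J$. Above that level, no choice of convex scalar heads improves (1) by more than a constant factor.

**Contributions.**

- We prove a lower bound on regret transfer for all decoupled convex surrogates, at every excess-risk level and every pool size (Theorem 3). We also show that beating the square root requires $\binom J2$ heads (Proposition 4).
- We find the sharp constant in (1) for the original surrogate: it is $\max\{\sqrt2,\sqrt{J/\lambda}\}$ (Proposition 7).
- We give a decoupled surrogate that satisfies (1) and a linear bound together, at the same loss scale (Theorem 8). It attains the lower bound at all levels simultaneously (Corollary 9).

## 2 Related Work

**Surrogates for deferral.** Multi-expert surrogates include one-vs-all losses (Verma et al., 2023), additive cross-entropy and its relatives (Mao et al., 2024a), a nonconvex family with linear transfer (Mao et al., 2025), and winner selection (Liu et al., 2026). Our starting point is the decoupled surrogate of Montreuil et al. (2026).

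**Linear and square-root transfer.** Frongillo and Waggoner (2021) and Mao et al. (2024b) prove square-root lower bounds under smoothness and curvature assumptions. Cao et al. (2025) and Mohri and Zhong (2026) obtain linear bounds for smooth convex losses, using multiclass constructions that couple the action scores. We borrow from both. Our class selector is a quadratic convolutional Fenchel–Young loss of Cao et al., and our comparison heads use the linear-core idea of Mohri and Zhong. Our lower bound needs neither smoothness nor curvature, and it determines the dependence on $J$.

**Reductions to binary problems.** For cost-sensitive classification, the output codes of Langford and Beygelzimer (2005) turn binary regret $r$ into regret $4\sqrt{rZ}$, where $Z$ is the expected sum of costs. Weighted pairwise comparisons appear in Beygelzimer et al. (2005) and Lin (2014), and our comparison targets are of this kind. Filter trees have linear transfer (Beygelzimer et al., 2009). They train each node on the predictions of earlier nodes, so their heads are not decoupled.

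Our contribution is the optimal transfer function under decoupling. This requires a lower bound over all head designs, and a router that obtains both regimes without a loss in either constant.

## 3 Preliminaries

**Multi-expert learning to defer.** Let $K\ge2$, and let $(X,Y,\mathbf M)$ take values in $\mathcal X\times[K]\times[K]^J$. Action $k\le K$ predicts class $k$, and action $K+j$ defers to expert $j$. Their correctness indicators are

$$T_k=\mathbf 1\{y=k\},\qquad T_{K+j}=t_j=\mathbf 1\{m_j=y\}.$$

Write $\mu(x)=\mathbb E[T\mid X=x]=(\eta(x),\alpha(x))$ and $\operatorname{reg}(a)=\max_b\mu_b-\mu_a$. The L2D excess risk $\Delta_\perp$ of a policy is the expected regret of its action. For a surrogate $\Phi$, the excess $\Delta_\Phi$ is measured from the infimum over all measurable score maps.

We write $x_\pm=\max\{\pm x,0\}$, and $Pf$ for the mean of $f$ under $P$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants. Ties are broken by a fixed rule.

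**Decoupled surrogates.** With $p=\operatorname{softmax}(w)$ and $u_j=\sigma(s_j)$, where $\sigma$ is the logistic sigmoid, the loss in (1) is

$$\Phi^{\rm dec}_\lambda=-\log p_y-\frac\lambda J\sum_{j=1}^J\big(t_j\log u_j+(1-t_j)\log(1-u_j)\big).$$

Its plug-in policy selects a largest coordinate of $\hat\mu=(p,u)$. Its value at zero scores is $\log K+\lambda\log2$. We study the following larger family.

**Definition 1 (Coordinatewise surrogate).** A surrogate is *coordinatewise* if it has the form

$$\Phi(\vartheta,z;y,m)=\Phi_0(\vartheta;y)+\sum_{d=1}^D\phi_d(z_d;y,m),$$

where $\Phi_0$ is any finite nonnegative class loss and each head $\phi_d(\cdot\,;y,m):\mathbb R\to[0,\infty)$ is convex. Its *size* is $\max_{y,m}\sum_d\phi_d(0;y,m)$.

Each head may read the label and all expert predictions; only the scores are separated. Some normalization is necessary, since multiplying a loss by a large number improves any transfer coefficient. The size of $\Phi^{\rm dec}_\lambda$ is $\lambda\log2$.

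**Definition 2 (Transfer function).** A *router* maps scores to a possibly random action. A nondecreasing $\Gamma$ is a *transfer function* for a surrogate and router if $\Delta_\perp\le\Gamma(\Delta_\Phi)$ for every distribution and every measurable score map.

## 4 The Price of Decoupling

The results of this section are proved in Appendix A.

### 4.1 A Lower Bound at Every Scale

**Theorem 3 (Lower bound for coordinatewise surrogates).** There is a universal constant $c_0>0$ with the following property. Let $K,J\ge2$ and $S>0$. For any coordinatewise surrogate of size at most $S$ and any router, every transfer function satisfies

$$\Gamma(\delta)\ge c_0\min\Big\{1,\ \sqrt{\frac{J\delta}S},\ \frac{J^2\delta}S\Big\}\qquad\text{for all }\delta>0.$$

The proof constructs two distributions whose best experts differ, with margin $\varepsilon$. One score vector has surrogate excess $O(S\varepsilon^2/J+S\varepsilon/J^2)$ under both.

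The difficulty is that a head can pool all experts nonlinearly. We control such a head by revealing expert outcomes one at a time and telescoping a convex potential. In a single product distribution, this would create perfect experts and destroy the routing problem. We instead mix three product distributions and let each revealed expert be correct in at most one of them.

**Softmax heads.** The theorem also covers sums of losses $-\sum_{a=1}^L\beta_a(y,m)\log q_a$, each with its own softmax output $q$ and score-independent weights $\beta_a\ge0$. Write $q_a=\sigma_a\prod_{b<a}(1-\sigma_b)$ with $\sigma_L=1$. The loss becomes

$$-\sum_{a<L}\Big(\beta_a\log\sigma_a+\Big(\sum_{b>a}\beta_b\Big)\log(1-\sigma_a)\Big),$$

which is coordinatewise in the logits of the $\sigma_a$. After these logits are translated, the size is the largest loss at uniform outputs. Recoding or reweighting cross-entropy therefore cannot avoid the bound.

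### 4.2 How Many Heads a Faster Rate Needs

**Proposition 4 (Quadratically many heads).** If a coordinatewise surrogate has $D<\binom J2$ heads, then for any router, every transfer function satisfies $\liminf_{\delta\downarrow0}\Gamma(\delta)/\sqrt\delta>0$.

## 5 The Pairwise Decoupled Surrogate

Proposition 4 suggests adding a head for each comparison. We pay for these heads by halving the weight of the sigmoid heads. The results of this section are proved in Appendix B.

### 5.1 Formulation and Prediction

Let $\rho(z)$ equal $0$ for $z\le0$, $z^2/2$ for $0\le z\le1$, and $z-\frac12$ for $z\ge1$. Let $\pi(w')$ be the Euclidean projection of $w'\in\mathbb R^K$ onto the probability simplex. Define a comparison loss and a class selector loss by

$$\psi(z;h)=h_+\rho(4-z)+h_-\rho(z),\qquad \Lambda(w';y)=\tfrac12\|w'-\pi(w')\|_2^2-w'_y+\tfrac32.$$

Let $\mathcal P=\{(a,b):1\le a<b\le K+J,\ b>K\}$ be the set of action pairs that contain an expert.

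**Definition 5 (Pairwise decoupled surrogate).** For $\lambda>0$, put $\gamma=\lambda/(4(J+1)^2)$ and

$$\Phi^{\rm pair}_\lambda=\Phi^{\rm dec}_{\lambda/2}(w,s;y,m)+\gamma\Big[\Lambda(w';y)+\sum_{(a,b)\in\mathcal P}\psi(z_{ab};T_a-T_b)\Big].\tag{2}$$

Set $\kappa=\max\{2,2J/\lambda\}$ and $\tau=\kappa\gamma/4$. The router has three steps.

1. Let $\hat a$ be the plug-in action, which maximizes $\hat\mu=(p,u)$.
2. Draw a class $k\sim\pi(w')$ and hold a round-robin tournament among $k$ and the $J$ experts. For $a<b$, action $a$ wins if $z_{ab}>2$, and $b$ wins otherwise. Let $\tilde a$ have the most wins.
3. Output $\tilde a$ if $\hat\mu_{\tilde a}\ge\hat\mu_{\hat a}-\tau$, and output $\hat a$ otherwise.

The comparison heads thus decide close cases, and the probability estimates decide the rest.

### 5.2 Gradient Structure

**Proposition 6 (Structure and scale).** The loss $\Phi^{\rm pair}_\lambda$ is coordinatewise and jointly convex. Its derivatives in $(w,s)$ are

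$$\frac{\partial\Phi^{\rm pair}_\lambda}{\partial w_k}=p_k-\mathbf 1\{y=k\},\qquad\frac{\partial\Phi^{\rm pair}_\lambda}{\partial s_j}=\frac\lambda{2J}(u_j-t_j),$$

and its gradient in $(w',z)$ is $\gamma$-Lipschitz. On the closed probability domain, every conditional minimizer has $(p,u)=(\eta,\alpha)$. Its value at zero scores is at most $\log K+\lambda\log2$, and its size is at most $\lambda\log2$.

In particular, every correct expert has its sigmoid score pushed upward, and no expert outcome enters a class-score derivative.

### 5.3 Consistency and Surrogate-Regret Transfer

We first show that (1) has enough slack to absorb the halved weight.

**Proposition 7 (Sharp constant for the original surrogate).** For $\Phi^{\rm dec}_\lambda$, the plug-in policy satisfies

$$\Delta_\perp\le\max\big\{\sqrt2,\sqrt{J/\lambda}\big\}\sqrt{\Delta_{\rm dec}}.$$

For $J\ge2$, no smaller constant is valid.

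**Theorem 8 (Consistency bound for the pairwise decoupled surrogate).** For every $K\ge2$, $J\ge1$, $\lambda>0$, every distribution, and all measurable score maps, the router of Section 5.1 satisfies

$$\Delta_\perp\le\min\Bigg\{\max\Big\{\sqrt2,\sqrt{\frac{2J}\lambda}\Big\}\sqrt{\Delta_{\rm pair}},\ \ \frac{4(J+1)^2}\lambda\,\Delta_{\rm pair}\Bigg\}.\tag{3}$$

The same bound holds for the deterministic router with $k\in\arg\max_l\pi_l(w')$ if $\Lambda$ is replaced by $K\Lambda$. This replacement preserves the size and adds at most $7K\gamma/4$ to the class loss at zero scores.

Theorems 3 and 8, together with $\Delta_\perp\le1$, give the following characterization.

**Corollary 9 (Optimal transfer).** Let $K,J\ge2$, $0<\lambda\le J$, and $\delta>0$. Over all coordinatewise surrogates of size at most $\lambda\log2$, all routers, and all their transfer functions,

$$\inf\Gamma(\delta)=\Theta\Big(\min\Big\{1,\sqrt{\frac{J\delta}\lambda},\frac{J^2\delta}\lambda\Big\}\Big),$$

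with universal constants. The surrogate $\Phi^{\rm pair}_\lambda$ attains this order for every $\delta$ at once.

**Comparison with existing bounds.** Take $\lambda\le J$ and $\varepsilon$ below a universal constant. The table gives the surrogate excess that certifies $\Delta_\perp\le\varepsilon$ at size at most $\lambda\log2$.

| Surrogate | Certifying surrogate excess |
|---|---|
| Decoupled, bound (1) | $\lambda\varepsilon^2/(2J)$ |
| Decoupled, Proposition 7 | $\varepsilon^2\min\{1/2,\lambda/J\}$ |
| Pairwise decoupled, Theorem 8 | $\max\{\lambda\varepsilon^2/(2J),\ \lambda\varepsilon/(4(J+1)^2)\}$ |
| Any coordinatewise surrogate, Theorem 3 | at most $O(\lambda\varepsilon^2/J+\lambda\varepsilon/J^2)$ |

The linear term in (3) is the stronger one when $\varepsilon<J/(2(J+1)^2)$.

Coupled surrogates can have smaller constants. For example, $1-\langle q,T\rangle$ on the action simplex takes values in $[0,1]$, and sampling an action from $q$ gives $\Delta_\perp=\Delta_\Phi$. Corollary 9 measures what is lost by requiring separate scalar heads.

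## 6 Conclusion

Decoupled surrogates admit linear regret transfer while retaining smoothness, exact probability recovery, and the square-root guarantee (1). Their optimal transfer has two regimes, which meet at L2D excess risk of order $1/J$. Sigmoid heads are optimal above that level, and pairwise heads are optimal below it.

## Appendix A The Price of Decoupling

### A.1 Reduction to One Function

Call two laws $P^+,P^-$ of $t\in\{0,1\}^J$ an *$\varepsilon$-conflict* if there are distinct experts $j^+,j^-$ with the following property. Under $P^\pm$, the accuracy of $j^\pm$ exceeds both $1/2$ and every other expert's accuracy by at least $\varepsilon$.

Put $\bar P=(P^++P^-)/2$. For $f:\{0,1\}^J\to\mathbb R$, define

$$\operatorname{Gap}(f)=\tfrac12|P^+f|+\tfrac12|P^-f|-|\bar Pf|=\big(\tfrac12|P^+f-P^-f|-|\bar Pf|\big)_+.$$

We turn a law $P$ into an L2D distribution as follows. The input $X$ is constant, and $Y$ is uniform on $[K]$ and independent of $t\sim P$. We set $M_j=Y$ if $t_j=1$, and $M_j=Y+1$ modulo $K$ otherwise. Every class action then has utility at most $1/2$.

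Let $\varphi_d(z;t)$ be the average of $\phi_d(z;Y,\mathbf M)$ over $Y$, and let $f_{d,z}(t)$ be its right derivative in $z$. The next lemma combines a midpoint argument, as in Bartlett et al. (2006), with a threshold decomposition in the style of Schervish (1989).

**Lemma 10.** Let the surrogate have size at most $S$, and let $A,S>0$. Suppose a random $\varepsilon$-conflict and a fixed law $\nu$ satisfy

$$\mathbb E\operatorname{Gap}(f)\le A\,\nu f_-\qquad\text{for all }f=\pm f_{d,z}.$$

Then every transfer function satisfies $\Gamma(2AS)\ge\varepsilon/2$.

*Proof.* By convexity in $z$,

$$H_d(P):=\inf_zP\varphi_d(z;\cdot)=P\varphi_d(0;\cdot)-\int_0^\infty(Pf_{d,z})_-\,dz-\int_{-\infty}^0(Pf_{d,z})_+\,dz.\tag{4}$$

The integrals are finite because $H_d\ge0$. Apply (4) to point masses, average over $\nu$, and sum over $d$. This gives

$$\sum_d\Big(\int_0^\infty\nu(f_{d,z})_-\,dz+\int_{-\infty}^0\nu(f_{d,z})_+\,dz\Big)\le S.\tag{5}$$

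Since $x_\pm=(|x|\pm x)/2$, equation (4) also gives

$$\sum_d\Big(H_d(\bar P)-\frac{H_d(P^+)+H_d(P^-)}2\Big)=\frac12\sum_d\int_{\mathbb R}\operatorname{Gap}(f_{d,z})\,dz.\tag{6}$$

Use the hypothesis with $f_{d,z}$ for $z>0$ and with $-f_{d,z}$ for $z<0$. By (5), the expectation of (6) is at most $AS/2$. Fix a conflict for which (6) is at most $AS/2$.

Choose scores whose surrogate excess under $\bar P$ is at most $AS/2$. The class loss has the same risk under all three laws. The average excess of these scores under $P^+$ and $P^-$ is therefore at most $AS$, so each excess is at most $2AS$.

For every action, the regrets under $P^+$ and $P^-$ sum to at least $\varepsilon$. The router therefore has expected regret at least $\varepsilon/2$ under one of them. ∎

**Lemma 11.** If $F$ is a nonzero affine function on a $k$-dimensional cube and $U$ is uniform on that cube, then $\Pr(|F(U)|\le x)\le4kx/\sup|F|$ for all $x\ge0$.

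*Proof.* Rescale to $[-1,1]^k$ and write $F=\beta_0+\sum_l\beta_lU_l$. Then $L:=\sup|F|=\sum_{l\ge0}|\beta_l|$. If $|\beta_0|>3L/4$, then $|F|>L/2$ everywhere, and the probability is at most $2x/L$. Otherwise some $l\ge1$ has $|\beta_l|\ge L/(4k)$. Conditioning on the other coordinates bounds the probability by $x/|\beta_l|$. ∎

### A.2 The Hard Distributions

Hiding a biased coordinate is a familiar lower-bound device; see Shamir (2014). Here we hide two nearly tied experts in a random background.

Fix $0<\varepsilon\le0.01$. Put $n=\lfloor J/2\rfloor$ and $q=\lceil\sqrt n\rceil$. Choose distinct points

$$b_j=(b_{j1},b_{j2})\in\{0.7+k/(10q):0\le k<q\}^2,\qquad j\in[n],$$

and set $b_{j3}=3/4$. Independently draw:

- indices $i,j$, uniform on $[n]$;
- colors $\xi_1,\dots,\xi_n$, uniform on $\{0,1,2,3\}$;
- a vector $U$, uniform on $[-0.01,0.01]^4$.

For $c\in\{1,2,3\}$ and $a\in[0,1]$, let $Q_c(a)$ be the product law with the following accuracies.

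| Expert | Accuracy under $Q_c(a)$ |
|---|---|
| $k<i$ | $\mathbf 1\{\xi_k=c\}$ |
| $i$ | $a$ |
| $i<k\le n$ | $1/4$ |
| $n+j$ | $b_{jc}$ |
| $n+k$, $k\in[n]\setminus\{j\}$ | $b_{kc}$ if $c\le2$, and $0$ if $c=3$ |
| $2n+1$, if present | $0$ |

The laws $Q_1$ and $Q_2$ do not depend on $j$. Define

$$\omega=\big(\tfrac13+U_1,\ \tfrac13+U_2,\ \tfrac13-U_1-U_2\big),\qquad\theta=(-U_3-U_4,\ U_3,\ U_4),$$

$$a_c^\pm=b_{jc}+\frac{\theta_c\pm\varepsilon\mathbf 1\{c=1\}}{\omega_c},\qquad P^\pm=\sum_{c=1}^3\omega_cQ_c(a_c^\pm).$$

Then $\omega\in[0.3,0.4]^3$ and $a^\pm\in[0.6,0.9]^3$. Under $P^\pm$, expert $n+j$ has accuracy $\bar b=\sum_c\omega_cb_{jc}\ge0.7$, and expert $i$ has accuracy $\bar b\pm\varepsilon$. Every other expert has accuracy at most $\max\{0.4,\ 0.8\cdot0.7\}=0.56$. Thus $(P^+,P^-)$ is an $\varepsilon$-conflict.

### A.3 Two Potentials

Fix an arbitrary $f:\{0,1\}^J\to\mathbb R$. The function $g_c(a)=Q_c(a)f$ is affine in $a$; call its slope $B_c$. Define four vectors in $\mathbb R^3$:

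$$v_0=(g_1(0),g_2(0),g_3(0)),\qquad v_c=v_0+B_ce_c\quad(c=1,2,3).$$

For convex $\Psi:\mathbb R^3\to\mathbb R$, put

$$\mathcal G(\Psi)=\frac14\sum_{c=0}^3\Psi(v_c)-\Psi\Big(\frac14\sum_{c=0}^3v_c\Big)\ge0.$$

Writing $v^{(c)}$ for the coordinates of $v$, we use

$$\Psi_1(v)=\int_{[0,1]^3}\langle\zeta,v\rangle_-\,d\zeta,\qquad\Psi_2(v)=(v^{(1)})_-.$$

Both are convex and lie between $0$ and $\sum_c(v^{(c)})_-$.

**Lemma 12.** There is a law $\nu$, independent of $f$, such that $\mathbb E\,\mathcal G(\Psi)\le(3/n)\,\nu f_-$ for $\Psi\in\{\Psi_1,\Psi_2\}$.

*Proof.* Fix $j$. For $0\le k\le n$, let $W_k^{(c)}$ be the mean of $f$ under the following product law. Each expert $l\le k$ has accuracy $\mathbf 1\{\xi_l=c\}$, experts $k+1,\dots,n$ have accuracy $1/4$, and the remaining experts are as in $Q_c$. Call this law $\nu_{jc}$ when $k=0$.

For a given $i$, the vectors $v_c$ depend on the colors only through $\xi_1,\dots,\xi_{i-1}$. Moreover,

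$$W_i=v_{\xi_i},\qquad W_{i-1}=\frac14\sum_{c=0}^3v_c.$$

Hence $\mathbb E_\xi\,\mathcal G(\Psi)=\mathbb E\Psi(W_i)-\mathbb E\Psi(W_{i-1})$. Averaging over $i$ telescopes:

$$\mathbb E_{i,\xi}\,\mathcal G(\Psi)\le\frac1n\mathbb E\Psi(W_n)\le\frac1n\sum_c\mathbb E(W_n^{(c)})_-\le\frac1n\sum_c\nu_{jc}f_-.$$

The last step is Jensen's inequality, since for fixed $c$ the indicators $\mathbf 1\{\xi_l=c\}$ are independent with mean $1/4$. Now average over $j$ and take $\nu=\frac1{3n}\sum_{j,c}\nu_{jc}$. ∎

The next lemma shows that a sign change in the hard family forces an increase in the first potential.

**Lemma 13.** Suppose $B\ne0$ and $\sum_c\omega_cg_c(a_c)=0$ for some $\omega\in[0.3,0.4]^3$ and $a\in[0.6,0.9]^3$. Then

$$\mathcal G(\Psi_1)\gtrsim B_1^2/R,\qquad R=\max\{\|v_0\|_\infty,\|B\|_\infty\}.$$

*Proof.* By homogeneity, take $R=1$. With $x_c=\langle\zeta,v_c\rangle$,

$$\mathcal G(\Psi_1)=\frac14\int_{[0,1]^3}\min\Big\{\sum_{c=0}^3(x_c)_+,\ \sum_{c=0}^3(x_c)_-\Big\}\,d\zeta.\tag{7}$$

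*Small slopes.* Suppose $\|B\|_\infty\le0.01$, so that $\|v_0\|_\infty=1$. Let $\bar v=v_0+B_1e_1/2$. All coordinates of $\bar v$ have modulus at most $1.01$, and some coordinate $k$ has modulus at least $0.99$. The hypothesis gives

$$|\langle\omega,\bar v\rangle|\le\sum_c\omega_c|B_c|\le0.012.$$

Let the two coordinates of $\zeta$ other than $k$ lie within $0.01$ of those of $\omega$. The value $\zeta_k^*$ solving $\langle\zeta,\bar v\rangle=0$ then lies within $0.04$ of $\omega_k$. If also $|\zeta_k-\zeta_k^*|\le|B_1|/20$, then $\zeta\in[1/4,1/2]^3$ and $|\langle\zeta,\bar v\rangle|\le|B_1|/16$. Therefore

$$x_0=\langle\zeta,\bar v\rangle-\zeta_1B_1/2\qquad\text{and}\qquad x_1=\langle\zeta,\bar v\rangle+\zeta_1B_1/2$$

have opposite signs and modulus at least $|B_1|/16$. These $\zeta$ fill a set of volume $(0.02)^2|B_1|/10$. By (7), $\mathcal G(\Psi_1)\gtrsim B_1^2$.

*Large slopes.* Consider all tuples $(v_0,B,\omega,a)$ that satisfy the hypothesis with $R=1$ and $\|B\|_\infty\ge0.01$. They form a fixed compact subset of $\mathbb R^{12}$. Since (7) is continuous and $B_1^2\le1$, it suffices to show that (7) is positive on this set.

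Suppose (7) vanishes. Its integrand is continuous, so at no $\zeta\in[0,1]^3$ do two of the $x_c$ have strictly opposite signs. There are three cases.

- Suppose $v_0$ has coordinates of both signs. Choose $\zeta\in(0,1)^3$ with $x_0=0$, and choose $c$ with $B_c\ne0$. Then $x_c=\zeta_cB_c\ne0$, and a small perturbation of $\zeta$ gives $x_0$ the opposite sign.
- Suppose $v_0\ne0$ has only one sign. Negating everything if necessary, assume $v_0\ge0$. Then $x_0>0$ on the open cube, which forces every $v_c\ge0$. Hence $g_c(1)\ge0$ for all $c$, and $\sum_c\omega_cg_c(a_c)\ge\sum_c\omega_c(1-a_c)g_c(0)>0$.
- Suppose $v_0=0$. Then the nonzero $B_c$ share a sign, so $\sum_c\omega_cg_c(a_c)=\sum_c\omega_ca_cB_c\ne0$.

Each case is a contradiction. ∎

### A.4 Proof of Theorem 3

Fix $f$ and condition on $(i,j,\xi)$. With $V_c=g_c(b_{jc})$, we have $P^\pm f=F(U)\pm\varepsilon B_1$, where

$$F(U)=\tfrac13(V_1+V_2+V_3)+U_1(V_1-V_3)+U_2(V_2-V_3)+U_3(B_2-B_1)+U_4(B_3-B_1).$$

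Thus $\operatorname{Gap}(f)=(\varepsilon|B_1|-|F(U)|)_+$, and we may assume $B_1\ne0$. Put

$$N=|V_1|+|V_2|+|V_3|+|B_2-B_1|+|B_3-B_1|.$$

Both $N$ and $\sup_U|F|$ are fixed norms of $(V_1,V_2,V_3,B_2-B_1,B_3-B_1)\in\mathbb R^5$, so they are comparable. Lemma 11 gives

$$\mathbb E_U\operatorname{Gap}(f)\lesssim\varepsilon|B_1|\min\{1,\ \varepsilon|B_1|/N\}.\tag{8}$$

Here and below, such a minimum equals $1$ when the denominator is zero.

**Case 1: $N\ge|B_1|/10$.** We have $R\le\max_c(|V_c|+|B_c|)\le N+|B_1|\le11N$. If the gap is positive for some $U$, then $P^+f$ and $P^-f$ have opposite signs. Some $a_1$ between $a_1^-$ and $a_1^+$ then satisfies the hypothesis of Lemma 13. By (8),

$$\mathbb E_U\operatorname{Gap}(f)\lesssim\varepsilon^2\,\mathcal G(\Psi_1).\tag{9}$$

This also holds if the gap vanishes for every $U$.

**Case 2: $N<|B_1|/10$.** Now $|B_2|\ge0.9|B_1|$, so the affine functions $g_1,g_2$ have unique real roots $Z_1,Z_2$. For $c=1,2$ we have $|V_c|=|B_c|\,|b_{jc}-Z_c|$. With $Z=(Z_1,Z_2)$, it follows that

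$$Z_1\in[0.6,0.9],\qquad N\ge0.9|B_1|\,\|b_j-Z\|_\infty.$$

The values $g_1(0)$ and $g_1(1)$ have opposite signs, so

$$\mathcal G(\Psi_2)=\tfrac14\min\{3|g_1(0)|,|g_1(1)|\}\ge|B_1|/40.$$

Substituting into (8) gives

$$\mathbb E_U\operatorname{Gap}(f)\lesssim\varepsilon\,\mathcal G(\Psi_2)\min\{1,\ \varepsilon/\|b_j-Z\|_\infty\}.\tag{10}$$

Neither $Z$ nor $\mathcal G(\Psi_2)$ depends on $j$, because $Q_1$ and $Q_2$ do not. A sup-norm ball of radius $r$ contains at most $(20qr+1)^2$ grid points. For $k\ge4$, the $k$-th closest $b_j$ is therefore at distance at least $\sqrt k/(40q)$ from $Z$. Since $q\le2\sqrt n$,

$$\sum_{j=1}^n\min\Big\{1,\frac\varepsilon{\|b_j-Z\|_\infty}\Big\}\le3+40q\varepsilon\sum_{k=1}^nk^{-1/2}\le3+160\varepsilon n.\tag{11}$$

**Combining the cases.** Average (9) and (10) over $j$, using (11), and then over $(i,\xi)$. Lemma 12 and $n\ge J/3$ give

$$\mathbb E\operatorname{Gap}(f)\lesssim\varepsilon^2\,\mathbb E\,\mathcal G(\Psi_1)+\Big(\varepsilon^2+\frac\varepsilon n\Big)\mathbb E\,\mathcal G(\Psi_2)\lesssim\Big(\frac{\varepsilon^2}J+\frac\varepsilon{J^2}\Big)\nu f_-.$$

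This holds for every $f$. By Lemma 10, there is a universal $C$ such that

$$\Gamma\Big(CS\Big(\frac{\varepsilon^2}J+\frac\varepsilon{J^2}\Big)\Big)\ge\frac\varepsilon2\qquad(0<\varepsilon\le0.01).$$

Choose $0<c_1\le0.01$ with $C(c_1^2+c_1)\le1$, and take $\varepsilon=c_1\min\{1,\sqrt{J\delta/S},J^2\delta/S\}$. The argument of $\Gamma$ is then at most $\delta$. The theorem follows with $c_0=c_1/2$. ∎

### A.5 Proof of Proposition 4

Constants in this proof may depend on the surrogate. Say that head $d$ *serves* the pair $\{i,j\}$ if one of the functions $\pm(t_i-t_j)$ lies in the closure of

$$\{f_{d,z}/\|f_{d,z}\|_\infty:\ z\in\mathbb R,\ f_{d,z}\ne0\}.$$

*Each head serves at most one pair.* Suppose sequences $z_k,z'_k$ give limits $h,h'$ that belong to different pairs. After passing to a subsequence and relabeling, $z_k\le z'_k$ for all $k$. Convexity gives $f_{d,z_k}\le f_{d,z'_k}$ pointwise.

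Divide by the sum of the two norms and pass to a further subsequence. We obtain $\beta h\le(1-\beta)h'$ for some $\beta\in[0,1]$. Both sides have mean zero under the uniform law, so they are equal. This contradicts the linear independence of $h$ and $h'$.

*An unserved pair forces a square root.* Since $D<\binom J2$, some pair $\{i,j\}$ is served by no head. Put $h=t_i-t_j$. Let $P_0$ be the product law in which experts $i,j$ have accuracy $3/4$ and the others have accuracy $1/2$.

Draw $P$ uniformly from a small cube $\mathcal U$, centered at $P_0$ and of full dimension in $\{P:P1=1,\ Ph=0\}$. Obtain $P^\pm$ by moving mass $\pm\varepsilon$ from the point $0$ to the point $e_i$. For small $\mathcal U$ and all small $\varepsilon$, this is an $\varepsilon$-conflict whose atoms all have mass at least some $c'>0$.

The continuous seminorm $f\mapsto\sup_{P\in\mathcal U}|Pf|$ vanishes only on $\mathbb Rh$. The normalized derivatives have a compact closure that misses this line. Hence $\sup_{\mathcal U}|Pf|\ge c''\|f\|_\infty$ for some $c''>0$ and all $f=\pm f_{d,z}$. By Lemma 11,

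$$\mathbb E\operatorname{Gap}(f)\le2\varepsilon\|f\|_\infty\Pr\big(|Pf|\le2\varepsilon\|f\|_\infty\big)\le C'\varepsilon^2\|f\|_\infty.$$

If the gap is not identically zero, then $P'f=0$ for some law $P'$ with all atoms at least $c'$. With $\nu$ uniform, this gives

$$c'\|f\|_\infty\le P'|f|=2P'f_-\le2^{J+1}\nu f_-.$$

Lemma 10 now yields $\Gamma(C''\varepsilon^2)\ge\varepsilon/2$ for all small $\varepsilon$. ∎

## Appendix B The Pairwise Decoupled Surrogate

The conditional risks below are continuous in the scores, so near-minimizers can be selected measurably from a countable dense set. Population excess risk is therefore the expectation of conditional excess risk. Conditional excess risks add across heads, because the heads have disjoint scores.

### B.1 Proof of Proposition 6

The function $\rho$ is nonnegative and convex, with a 1-Lipschitz derivative. The same holds for $\psi(\cdot\,;h)$ when $h\in\{-1,0,1\}$. Half the squared distance to a closed convex set is convex with a 1-Lipschitz gradient, so $\Lambda$ has these properties too. Writing $\pi=\pi(w')$,

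$$\Lambda(w';y)=\tfrac12\|w'-\pi-e_y\|_2^2+1-\pi_y\ge0.$$

Thus (2) is coordinatewise, with $\Phi_0=-\log p_y+\gamma\Lambda$. The derivatives and minimizers in $(w,s)$ are those of the log losses in $\Phi^{\rm dec}_{\lambda/2}$.

At zero scores, $\psi(0;h)=\frac72h_+$ and $\Lambda(0;y)=\frac1{2K}+\frac32\le\frac74$. If $r$ experts are correct, at most $(r+1)(J-r)\le(J+1)^2/4$ pairs in $\mathcal P$ have $T_a=1$ and $T_b=0$. The second term of (2) is therefore at most

$$\gamma\Big(\frac74+\frac78(J+1)^2\Big)\le\frac{21}{16}\gamma(J+1)^2=\frac{21}{64}\lambda<\frac\lambda2\log2.$$

The first term equals $\log K+\frac\lambda2\log2$. Both scale bounds follow. ∎

### B.2 Proof of Proposition 7

We use the two-coordinate argument familiar from one-against-all regression (Beygelzimer et al., 2015). Fix $x$ and let $E=\hat\mu-\mu$. The conditional excess of $\Phi^{\rm dec}_\lambda$ is

$$\delta_{\rm dec}=\operatorname{KL}(\eta\|p)+\frac\lambda J\sum_j\operatorname{kl}(\alpha_j\|u_j),$$

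where $\operatorname{kl}$ is the Bernoulli divergence. The coordinates of $p-\eta$ sum to zero. This fact and Pinsker's inequality give

$$\|p-\eta\|_2^2\le\tfrac12\|p-\eta\|_1^2\le\operatorname{KL}(\eta\|p),\qquad(u_j-\alpha_j)^2\le\tfrac12\operatorname{kl}(\alpha_j\|u_j).$$

Hence, for all actions $a,b$,

$$(E_a-E_b)^2\le2\|E\|_2^2\le\max\{2,J/\lambda\}\,\delta_{\rm dec}.\tag{12}$$

If $a^\star$ maximizes $\mu$, then $\operatorname{reg}(\hat a)\le E_{\hat a}-E_{a^\star}$. Jensen's inequality proves the bound.

For sharpness, take $X$ constant. In each example below, two estimates tie, and we give the selected action the smaller utility. The regret is then $\varepsilon$.

- Let $p=(\frac12,\frac12,0,\dots,0)$, let the first two classes have probabilities $\frac12\pm\frac\varepsilon2$, and let $u=\alpha=0$. Then $\delta_{\rm dec}\sim\varepsilon^2/2$.
- Let $p=\eta$ be uniform and $u_1=u_2=\frac12+\varepsilon$. Give these two experts utilities $\frac12+\varepsilon\pm\frac\varepsilon2$, and set $u_j=\alpha_j=0$ for the others. Then $\delta_{\rm dec}\sim\lambda\varepsilon^2/J$.

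Zero probabilities can be approximated by finite logits. Letting $\varepsilon\to0$ shows that both terms in the constant are needed. ∎

### B.3 The Tournament

**Lemma 14.** Fix $x$, and let $\delta_2$ be the conditional excess of the bracket in (2). Then $\mathbb E_k\operatorname{reg}(\tilde a)\le\delta_2$. The same holds for the deterministic variant, with $K\Lambda$ in the bracket.

*Proof.* *Class selector.* The conditional risk of $\Lambda$ is

$$\tfrac12\|w'-\pi-\eta\|_2^2-\langle\pi,\eta\rangle-\tfrac12\|\eta\|_2^2+\tfrac32.$$

Let $k^\star$ maximize $\eta$. The projection of $\eta+e_{k^\star}$ is $e_{k^\star}$, because $\langle\eta,\pi'-e_{k^\star}\rangle\le0$ for every $\pi'$ in the simplex. Comparing with this score shows that the excess of $\Lambda$ is at least

$$\sum_l\pi_l(\eta_{k^\star}-\eta_l)=\mathbb E_k(\eta_{k^\star}-\eta_k).$$

In the deterministic variant, $\pi_k\ge1/K$. The excess of $K\Lambda$ is then at least $\eta_{k^\star}-\eta_k$.

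*Comparison heads.* The conditional risk of head $(a,b)$ is convex and has slope $\mu_b-\mu_a$ throughout $[1,3]$. If $\mu_a>\mu_b$ and $z_{ab}\le2$, its value is at least its value at $2$, which exceeds its value at $3$ by $\mu_a-\mu_b$. The other case is symmetric. Thus each head's excess is at least the loser's utility minus the winner's utility.

*The winner.* Let $b^\circ$ be a participant of largest utility. We use Landau's (1953) observation that $\tilde a$ reaches $b^\circ$ through at most two wins. Otherwise $b^\circ$ would beat $\tilde a$ and every action that $\tilde a$ beats, and so would have more wins.

Summing along this path bounds $\mu_{b^\circ}-\mu_{\tilde a}$ by the total excess of the comparison heads. All experts participate, so $\operatorname{reg}(b^\circ)\le\eta_{k^\star}-\eta_k$. Add the two bounds and average over $k$. ∎

### B.4 Proof of Theorem 8

Fix $x$ and the drawn class $k$. Let $\delta_1$ be the conditional excess of $\Phi^{\rm dec}_{\lambda/2}$. By (12) with weight $\lambda/2$, we have $(E_a-E_b)^2\le\kappa\delta_1$ for all $a,b$.

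Let $\varepsilon$ be the regret of the output, and put $\tilde\varepsilon=\operatorname{reg}(\tilde a)$. We claim that

$$\max\{\varepsilon^2/\kappa,\ \gamma\varepsilon\}\le\delta_1+\gamma\tilde\varepsilon.\tag{13}$$

*The output is $\tilde a$.* Here $\varepsilon=\tilde\varepsilon$, so the linear inequality is immediate. The acceptance rule gives $E_{\tilde a}-E_{a^\star}\ge\varepsilon-\tau$. Therefore

$$\delta_1\ge\frac{(\varepsilon-\tau)_+^2}\kappa\ge\frac{\varepsilon^2-2\tau\varepsilon}\kappa=\frac{\varepsilon^2}\kappa-\frac{\gamma\varepsilon}2,$$

which gives the quadratic inequality.

*The router rejects $\tilde a$ and outputs $\hat a$.* Here $E_{\hat a}-E_{a^\star}\ge\varepsilon$, so $\delta_1\ge\varepsilon^2/\kappa$. The linear inequality is immediate if $\varepsilon\le\tilde\varepsilon$. Otherwise, rejection gives $E_{\hat a}-E_{\tilde a}>\tau+\varepsilon-\tilde\varepsilon$, and so

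$$\delta_1\ge\frac{(\tau+\varepsilon-\tilde\varepsilon)^2}\kappa\ge\frac{4\tau(\varepsilon-\tilde\varepsilon)}\kappa=\gamma(\varepsilon-\tilde\varepsilon).$$

This proves (13).

Now average (13) over $k$ and $X$. By Lemma 14, the right side has expectation at most $\mathbb E[\delta_1+\gamma\delta_2]=\Delta_{\rm pair}$. Hence $\gamma\Delta_\perp\le\Delta_{\rm pair}$ and, by Jensen's inequality, $\Delta_\perp^2\le\kappa\Delta_{\rm pair}$. These are the two bounds in (3).

Lemma 14 covers the deterministic variant as well. Its additional loss at zero scores is bounded using $\Lambda(0;y)\le7/4$. ∎

## Appendix C Limitations

The results are worst-case transfers over unrestricted score maps. Each bound is stated in terms of its own surrogate's excess risk, and we do not compare how quickly training reduces those quantities. We report no experiments.

The construction uses $KJ+\binom J2$ comparison heads, while Proposition 4 proves only that $\binom J2$ heads are necessary. The constant in Theorem 3 is universal but not computed. Its hard distributions have correlated expert outcomes, so the theorem does not settle the optimal transfer for conditionally independent experts.
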